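# A Short Proof of the Semiconvergence Bounds for Projected SIRT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the noise-error bound of Elfving, Hansen, and Nikazad for the projected simultaneous iterative reconstruction technique (SIRT). As in their analysis, the matrix has full column rank and the relaxation parameters lie in $(0,2/(\sigma_1^2+\sigma_n^2)]$, where $\sigma_1$ and $\sigma_n$ are the extreme singular values of the weighted matrix. One comparison of two runs of the algorithm yields this bound together with their iteration-error bound, without case distinctions or summation. An example shows that the parameter range cannot be enlarged to $(0,2/\sigma_1^2)$. On that larger range, and for matrices of any rank, a second short argument gives a different noise-error bound that does not involve the smallest singular value.

**Key words.** projected Landweber iteration, SIRT, semiconvergence, noise error, relaxation parameters

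**AMS subject classifications.** 65F10, 65R32

## 1. Introduction

Discretized tomography problems take the form

$$
Ax\simeq b,\qquad b=\bar b+\delta b,\qquad A\in\mathbb R^{m\times n}, \tag{1.1}
$$

where the ideal measurements $\bar b$ are corrupted by an error $\delta b$. Prior knowledge, such as nonnegativity, often confines the image to a closed convex set, and projected SIRT methods enforce this after every step. Their iterates typically improve at first and later deteriorate as noise accumulates. This behavior is called semiconvergence.

Semiconvergence of unprojected methods is analyzed in [3], [4]. For the projected Landweber method with a fixed relaxation parameter, Eicke [1] bounded the noise error linearly in the iteration index. Elfving, Hansen, and Nikazad [2] treated nonincreasing parameters. Their main result, [2, Theorem 3.3], is the noise-error bound (3.6) below. Its proof finds the norm of the iteration matrix from four sign patterns, expands a recurrence into a sum of products, estimates the products, and sums a geometric series. The iteration error has a separate proof, and the rank-deficient case uses a further lemma with eight sign patterns. Mirzapour, Cegielski, and Elfving [8, Theorem 3.1] extended the bound to block iterations, using the same expansion and quoting the norm formula.

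Our purpose is to show that one chain of eigenvalue inequalities and one recurrence suffice for all three results of [2]. We compare two runs that may differ in both data and starting vector, and we measure their distance from a suitable constant level. This makes the recurrence homogeneous, so there is nothing to expand. The hypotheses are those of [2], except that its lower bounds on the condition number and the monotonicity of the parameters are not needed.

The tools are not new. The one-step estimate from nonexpansiveness is the starting point in [2], and the norm estimate is classical for Richardson iteration [10]. Shifting an affine recurrence by its fixed point is a textbook device (cf. [9]), and related recurrences occur for perturbed gradient methods [6], [7], [11]. The smallest and largest parameters already appear in the bound of [8]. The simplification lies in how little of the earlier argument remains once these tools are combined.

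Section 2 recalls the algorithm. Section 3 opens with the short proof and then treats rank-deficient problems, for which we also obtain a bound free of the smallest singular value. Section 4 applies that bound to two parameter rules. We write $\|\cdot\|$ for the 2-norm of vectors and matrices, and $\|z\|_M=\|M^{1/2}z\|$.

## 2. The projected SIRT algorithm

Let $A\ne0$, let $M\in\mathbb R^{m\times m}$ be symmetric positive definite, and let $P_{\mathcal C}$ be the metric projection onto a nonempty closed convex set $\mathcal C\subseteq\mathbb R^n$.

*Algorithm P-SIRT.* Given $x_0\in\mathbb R^n$ and parameters $\lambda_i>0$, compute

$$
x_{i+1}=P_{\mathcal C}\bigl(x_i+\lambda_iA^TM(b-Ax_i)\bigr),\qquad i=0,1,2,\dots \tag{2.1}
$$

Whenever two runs are compared, they use the same parameters $\lambda_i$.

We use two standard facts about the projection. First, it is nonexpansive: $\|P_{\mathcal C}u-P_{\mathcal C}v\|\le\|u-v\|$. Second, a point $x\in\mathcal C$ equals $P_{\mathcal C}u$ if and only if $(u-x)^T(y-x)\le0$ for all $y\in\mathcal C$.

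A minimizer $\bar x$ of $\|Ax-\bar b\|_M^2$ over $\mathcal C$ satisfies $(A^TM(\bar b-A\bar x))^T(y-\bar x)\le0$ for all $y\in\mathcal C$. The second fact therefore gives

$$
\bar x=P_{\mathcal C}\bigl(\bar x+\lambda A^TM(\bar b-A\bar x)\bigr)\qquad\text{for all }\lambda>0. \tag{2.2}
$$

The minimizer exists and is unique when $\operatorname{rank}(A)=n$.

## 3. Error bounds for P-SIRT

Put

$$
K=M^{1/2}A,\qquad B=K^TK,\qquad w=M^{1/2}\delta b,
$$

and let $\sigma_1^2\ge\dots\ge\sigma_n^2$ be the eigenvalues of $B$, so that $\|K\|=\sigma_1$. Let $\bar x_k$ be the iterates obtained from $x_0$ with the data $\bar b$. Then $x_k-\bar x_k$ is the *noise error* and $\bar x_k-\bar x$ is the *iteration error*. We keep the notation of [2],

$$
\Phi^k(\sigma,\lambda)=\frac{(1-\lambda\sigma^2)^k}{\sigma},\qquad
\Psi^k(\sigma,\lambda)=\frac{1-(1-\lambda\sigma^2)^k}{\sigma}. \tag{3.1}
$$

### 3.1. Matrices of full column rank

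**Theorem 3.1.** *Let $\operatorname{rank}(A)=n$ and $k\ge1$, and suppose that*

$$
0<\lambda_-\le\lambda_i\le\lambda_+\le\frac{2}{\sigma_1^2+\sigma_n^2},\qquad 0\le i<k. \tag{3.2}
$$

*Let $x_i$ and $z_i$ be runs of P-SIRT with data $b$ and $\bar b$, respectively, and arbitrary starting vectors. Then*

$$
\|x_k-z_k\|\le\sigma_n\Phi^k(\sigma_n,\lambda_-)\,\|x_0-z_0\|
+\frac{\sigma_1\lambda_+}{\sigma_n\lambda_-}\,\Psi^k(\sigma_n,\lambda_-)\,\|w\|. \tag{3.3}
$$

*Proof.* Put $e_i=\|x_i-z_i\|$, $q=1-\lambda_-\sigma_n^2$, and $R=\lambda_+\sigma_1\|w\|/(1-q)$. By (3.2), the eigenvalues of the symmetric matrix $I-\lambda_iB$ satisfy

$$
-q\le-(1-\lambda_i\sigma_n^2)\le1-\lambda_i\sigma_j^2\le1-\lambda_i\sigma_n^2\le q. \tag{3.4}
$$

Hence $\|I-\lambda_iB\|\le q$, and in particular $q\ge0$. Since $P_{\mathcal C}$ is nonexpansive,

$$
e_{i+1}\le\|(I-\lambda_iB)(x_i-z_i)+\lambda_iK^Tw\|\le q\,e_i+(1-q)R. \tag{3.5}
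$$

Thus $e_{i+1}-R\le q(e_i-R)$ for $i<k$. It follows that $e_k\le q^ke_0+(1-q^k)R$, which is (3.3). $\square$

Theorems 3.3 and 3.8 of [2] are the cases in which one of the two terms in (3.3) vanishes.

**Corollary 3.2.** *Let $\operatorname{rank}(A)=n$ and $0<\lambda_{k-1}\le\dots\le\lambda_0\le2/(\sigma_1^2+\sigma_n^2)$. Then*

$$
\|x_k-\bar x_k\|\le\frac{\sigma_1\lambda_0}{\sigma_n\lambda_{k-1}}\,\Psi^k(\sigma_n,\lambda_{k-1})\,\|M^{1/2}\delta b\|, \tag{3.6}
$$

$$
\|\bar x_k-\bar x\|\le\sigma_n\Phi^k(\sigma_n,\lambda_{k-1})\,\|x_0-\bar x\|. \tag{3.7}
$$

*Proof.* Take $\lambda_-=\lambda_{k-1}$ and $\lambda_+=\lambda_0$. For (3.6), take $z_0=x_0$. For (3.7), take $b=\bar b$ and $z_0=\bar x$, so that $z_i=\bar x$ for all $i$ by (2.2). $\square$

*Remark 3.3.* The same step gives more if $\lambda_i$ is not replaced by $\lambda_\pm$. The level $R_*=\sigma_1\|w\|/\sigma_n^2$ does not depend on $i$, and (3.4) with the first inequality in (3.5) gives $e_{i+1}-R_*\le(1-\lambda_i\sigma_n^2)(e_i-R_*)$. Under the hypotheses of Theorem 3.1 we therefore have

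$$
\|x_k-\bar x_k\|\le\Bigl(1-\prod_{i<k}(1-\lambda_i\sigma_n^2)\Bigr)R_*.
$$

The ratio $\lambda_+/\lambda_-$ has disappeared, and the noise error never exceeds $R_*$.

*Remark 3.4.* The upper limit in (3.2) is also a hypothesis of [2], where it is imposed after Remark 3.2 and used in the proof of Theorem 3.3. The bound (3.6) is false on the whole interval $(0,2/\sigma_1^2)$, even under the extra assumption $\sigma_1>\sqrt2\,\sigma_n$ made there. To see this, take

$$
M=I,\qquad A=\operatorname{diag}(1,1,0.7),\qquad \mathcal C=\{(s,t,0):0\le s\le t\},
$$

with $b=(1,1,0)$, $\bar b=(0,1,0)$, $x_0=(-1,1,0)$, and $\lambda_i=\lambda=2$. Omitting the zero third coordinate, we find

$$
x_1,x_2,x_3=(2,2),\ (0,0),\ (2,2),\qquad \bar x_1,\bar x_2,\bar x_3=(1,1),\ (0,1),\ (0,1).
$$

For $k=3$ the left side of (3.6) is $\sqrt5>2.2$, while the right side is $2(1+0.02+0.02^2)<2.1$. Both sides are continuous in $\lambda$, so (3.6) also fails for $\lambda$ slightly below $2=2/\sigma_1^2$.

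For completeness we also derive [2, Theorem 3.7], whose additional assumption $\lambda_{k-1}\le1/\sigma_1^2$ turns out to be unnecessary. The maximization below goes back to [3]. For $k\ge2$ and $0\le y<1$, define

$$
g_{k-1}(y)=(2k-1)y^{k-1}-\sum_{j=0}^{k-2}y^j,\qquad h_k(y)=\frac{(1-y^k)^2}{1-y}.
$$

The quotient $g_{k-1}(y)/y^{k-1}$ increases strictly from $-\infty$ to $k$ on $(0,1)$, so $g_{k-1}$ has exactly one root $\zeta_k$ there. Since $h_k'(y)=-g_{k-1}(y)(1-y^k)/(1-y)$, we obtain

$$
h_k(y)\le h_k(\zeta_k),\qquad 0\le y<1. \tag{3.8}
$$

**Corollary 3.5.** *Under the hypotheses of Corollary 3.2, with $k\ge2$,*

$$
\|x_k-\bar x_k\|\le\frac{\sigma_1\lambda_0}{\sigma_n\sqrt{\lambda_{k-1}}}\,\frac{1-\zeta_k^k}{\sqrt{1-\zeta_k}}\,\|M^{1/2}\delta b\|.
$$

*Proof.* With $q=1-\lambda_{k-1}\sigma_n^2\in[0,1)$ we have $\Psi^k(\sigma_n,\lambda_{k-1})=\sqrt{\lambda_{k-1}h_k(q)}$. Now combine (3.6) and (3.8). $\square$

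### 3.2. Matrices of arbitrary rank

Rank deficiency is handled in [2] by adding $\gamma\|x\|^2$ to $\|Ax-b\|_M^2$. The iteration becomes

$$
x_{i+1}=P_{\mathcal C}\bigl(x_i+\lambda_i(A^TM(b-Ax_i)-\gamma x_i)\bigr). \tag{3.9}
$$

**Corollary 3.6.** *Let $A$ have any rank and let $\gamma>0$. Theorem 3.1 and Corollary 3.2 hold for (3.9), with the upper limit $2/(\sigma_1^2+2\gamma)$ on the parameters and with $\sqrt\gamma$ in place of $\sigma_n$ in the bounds. Here $\bar x$ is the minimizer of $\|Ax-\bar b\|_M^2+\gamma\|x\|^2$ over $\mathcal C$.*

*Proof.* In (3.5), the matrix $B$ is replaced by $B+\gamma I$, whose eigenvalues lie in $[\gamma,\sigma_1^2+\gamma]$. The new upper limit gives $\|I-\lambda_i(B+\gamma I)\|\le1-\lambda_-\gamma$, as in (3.4). The term $K^Tw$ is unchanged, and $\bar x$ is a fixed point of the noise-free step by the argument for (2.2). $\square$

Let $\sigma_p$ be the smallest nonzero singular value of $K$. The choice $\gamma=\sigma_p^2$ recovers the bounds of [2, section 3.2], without the assumption $\sigma_1>\sqrt3\,\sigma_p$.

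The noise error can also be bounded without regularization. The following result is not needed for anything above.

**Theorem 3.7.** *Let $A$ have any rank, and let $0<\lambda_i<2/\sigma_1^2$ for $0\le i<k$. Then the iterates of (2.1) satisfy*

$$
\|x_k-\bar x_k\|^2\le\|M^{1/2}\delta b\|^2\sum_{i=0}^{k-1}\frac{\lambda_i}{2-\lambda_i\sigma_1^2}. \tag{3.10}
$$

*Proof.* Put $d_i=x_i-\bar x_i$, $r=Kd_i-w$, and $c=2-\lambda_i\sigma_1^2>0$. By nonexpansiveness,

$$
\begin{aligned}
\|d_{i+1}\|^2&\le\|d_i-\lambda_iK^Tr\|^2
=\|d_i\|^2-2\lambda_i(r+w)^Tr+\lambda_i^2\|K^Tr\|^2\\
&\le\|d_i\|^2+\lambda_i\bigl(2\|w\|\,\|r\|-c\|r\|^2\bigr)
\le\|d_i\|^2+\lambda_i\|w\|^2/c.
\end{aligned}
$$

Sum over $i$ and use $d_0=0$. $\square$

*Remark 3.8.* This is the classical monotonicity calculation for Landweber iteration [4, Chapter 6], [5], applied to the difference of two runs. For $\lambda_i=\lambda\le1/\sigma_1^2$ it gives $\|x_k-\bar x_k\|\le\sqrt{\lambda k}\,\|w\|$, the familiar estimate for the unprojected method.

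The proof treats each step separately, so $K$, $w$, and $\mathcal C$ may vary with $i$. The $i$th term of the bound is then $\lambda_i\|w_i\|^2/(2-\lambda_i\|K_i\|^2)$. Regularization is included by appending $\sqrt\gamma\,I$ to $K_i$ and zeros to $w_i$. This covers the projected block iteration of [8] when its parameters are independent of the noise and $\lambda_i\|K_i\|^2$ stays bounded away from 2. In that setting we obtain an $O(\sqrt k)$ bound without the reciprocal of the smallest nonzero singular value, a factor that the authors of [8, section 3] report being unable to remove.

## 4. Two rules for the relaxation parameters

The two unmodified rules studied in [2], [3] set $\lambda_0=\lambda_1=\sqrt2/\sigma_1^2$ and, for $i\ge2$,

$$
\Psi_1\text{-rule:}\quad\lambda_i=\frac{2(1-\zeta_i)}{\sigma_1^2},\qquad\qquad
\Psi_2\text{-rule:}\quad\lambda_i=\frac{2}{\sigma_1^2\,h_i(\zeta_i)}.
$$

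The corresponding bounds [2, (5.5), (5.6)] grow linearly in $k$ and are proportional to $1/\sigma_n$. Theorem 3.7 improves both features.

**Corollary 4.1.** *For either rule, any rank of $A$, and all $k\ge1$, the iterates of (2.1) satisfy*

$$
\|x_k-\bar x_k\|\le\frac{\sqrt{10+20\ln k}}{\sigma_1}\,\|M^{1/2}\delta b\|.
$$

*Proof.* Let $t_i=\lambda_i\sigma_1^2$. For $i\ge2$, both rules satisfy $t_i\le2/h_i(\zeta_i)$. By (3.8),

$$
h_i(\zeta_i)\ge h_i(1/3)\ge\frac{32}{27},\qquad
h_i(\zeta_i)\ge h_i(1-1/i)\ge(1-e^{-1})^2\,i\ge\frac i3.
$$

Hence $t_i\le27/16$ for all $i\ge0$, and $t_i\le6/i$ for $i\ge2$. Consequently

$$
\sum_{i<k}\frac{t_i}{2-t_i}\le\frac{16}{5}\bigl(2\sqrt2+6\ln k\bigr)\le10+20\ln k,
$$

and (3.10) gives the claim. $\square$

## Conclusion

For full column rank and parameters at most $2/(\sigma_1^2+\sigma_n^2)$, the noise-error and iteration-error bounds of [2] both follow from (3.4) and (3.5). The same two lines cover the regularized rank-deficient iteration, with the corresponding limit on the parameters. For any rank and parameters in $(0,2/\sigma_1^2)$, squaring the one-step estimate gives a noise-error bound that does not depend on the smallest singular value.

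## References

[1] B. Eicke, *Iteration methods for convexly constrained ill-posed problems in Hilbert space*, Numer. Funct. Anal. Optim., 13 (1992), pp. 413–429.

[2] T. Elfving, P. C. Hansen, and T. Nikazad, *Semiconvergence and relaxation parameters for projected SIRT algorithms*, SIAM J. Sci. Comput., 34 (2012), pp. A2000–A2017.

[3] T. Elfving, T. Nikazad, and P. C. Hansen, *Semi-convergence and relaxation parameters for a class of SIRT algorithms*, Electron. Trans. Numer. Anal., 37 (2010), pp. 321–336.

[4] H. W. Engl, M. Hanke, and A. Neubauer, *Regularization of Inverse Problems*, Kluwer, Dordrecht, 1996.

[5] M. Hanke, A. Neubauer, and O. Scherzer, *A convergence analysis of the Landweber iteration for nonlinear ill-posed problems*, Numer. Math., 72 (1995), pp. 21–37.

[6] M. Hardt, B. Recht, and Y. Singer, *Train faster, generalize better: Stability of stochastic gradient descent*, arXiv:1509.01240, 2015.

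[7] L. Madden, S. Becker, and E. Dall'Anese, *Bounds for the tracking error of first-order online optimization methods*, arXiv:2003.02400, 2020.

[8] M. Mirzapour, A. Cegielski, and T. Elfving, *Convergence and semi-convergence of a class of constrained block iterative methods*, arXiv:2111.00344, 2021.

[9] B. Polyak, *Introduction to Optimization*, Optimization Software, New York, 1987.

[10] Y. Saad, *Iterative Methods for Sparse Linear Systems*, 2nd ed., SIAM, Philadelphia, 2003.

[11] M. Schmidt, N. Le Roux, and F. Bach, *Convergence rates of inexact proximal-gradient methods for convex optimization*, arXiv:1109.2415, 2011.
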